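# Dimension-Free Max-Plus Approximation Exponents for Typical Deterministic MDPs with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many max-plus basis functions are needed to approximate the value function of a deterministic Markov decision process (MDP) with finitely many actions, a compact state space and discount factor $\gamma$. We assume that the dynamics are $C^1$ and have countably many periodic states. After an arbitrarily small smooth random perturbation of any Lipschitz reward, almost surely, $\varepsilon^{-\chi/\log(1/\gamma)-o(1)}$ functions give uniform accuracy $\varepsilon$, and they can be found at the same cost. Here $\chi$ is the rate of volume expansion along optimal trajectories. It replaces the dimension in the exponent, and it vanishes for isometric dynamics. The value of any one state can be computed with $\varepsilon^{-o(1)}$ simulations, whatever $\chi$ is. Under quantitative hypotheses the dictionary has polylogarithmic size. Examples show that the exponent is attained for our class of dictionaries, and that neither the perturbation nor the assumption on periodic states can be removed. All bounds are asymptotic in $\varepsilon$ for a fixed MDP.

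## 1. Introduction

Max-plus methods represent a value function as a maximum of basis functions [AGL08]. Bach [Bac19] and Berthier and Bach [BB20] developed them for deterministic MDPs. Their guarantees for Lipschitz value functions require of order $\varepsilon^{-d}$ basis functions in dimension $d$. They propose to do better by adapting the dictionary to the problem, which can succeed only if the value function has a sparse max-plus representation. They leave open when it has one.

Another approach uses one basis function for each sequence of actions [McE07]. It needs no grid, but the dictionary is multiplied by the number of actions at each iteration. This growth is known as the curse of complexity. Pruning often controls it in practice [LR06, GMQ11], although in the worst case nothing can be pruned.

We show that, for typical rewards, only the expanding directions of the dynamics contribute to the growth rate of the dictionary. Our results hold for finitely many actions and $C^1$ dynamics with countably many periodic states, almost surely under the reward perturbation defined below.

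- The number of optimal action sequences from a state is bounded, uniformly over the state space (Section 4).
- Pruned max-plus value iteration keeps at most $e^{(\chi+o(1))k}$ functions after $k$ iterations, where $\chi$ is a uniform version of the sum of the positive Lyapunov exponents. An algorithm based on simulation, with no optimization oracle, builds a dictionary of accuracy $\varepsilon$ at cost $\varepsilon^{-\chi/\log(1/\gamma)-o(1)}$. The value of a single state costs $\varepsilon^{-o(1)}$ (Theorem 1).
- Suppose in addition that the dynamics have polynomial complexity, as Diophantine chains of integrators on a torus do, and that the perturbation decays polynomially across scales. Then $(\log(1/\varepsilon))^{O(1)}$ functions suffice (Theorem 2).

The bounds of Theorem 1 also hold for a Baire-generic smooth MDP on a convex body (Corollary 1). Section 7 gives the three examples announced in the abstract.

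**Setting:** An MDP consists of a state space $\mathcal S$, an action set $\mathcal A$, dynamics $(\varphi_a)_{a\in\mathcal A}$, a reward $r$ and a discount factor $0<\gamma<1$. Throughout:

1. $\mathcal S\subset\mathbb R^d$ is compact and $2\le|\mathcal A|<\infty$;
2. each $\varphi_a:\mathbb R^d\to\mathbb R^d$ is $C^1$, maps $\mathcal S$ into itself, and is $\Lambda$-Lipschitz on $\mathcal S$, with $\Lambda\ge1$;
3. each $r(\cdot,a)$ is $L$-Lipschitz on $\mathcal S$ and bounded in absolute value by $R>0$.

The value function $V^*$ is the fixed point of the operator $TV(s)=\max_a\{r(s,a)+\gamma V(\varphi_a(s))\}$. We write $H=1/(1-\gamma)$ and $B=RH$, so that $|V^*|\le B$. A *simulation* returns $r(s,a)$ and $\varphi_a(s)$ for one pair $(s,a)$.

**Typical rewards:** Fix a smooth $\psi:\mathbb R^d\to[0,1]$ equal to $1$ on $[-\frac12,\frac12]^d$ and to $0$ outside $(-1,1)^d$. Fix amplitudes $\sigma_j>0$ with $\sum_j2^j\sigma_j<\infty$. Given any Lipschitz reward $r_0$, let

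$$r(s,a)=r_0(s,a)+\sum_{j\ge0}\sigma_j\sum_{z\in\mathbb Z^d}\xi_{j,z,a}\,\psi(2^js-z),\tag{1}$$

where the $\xi_{j,z,a}$ are independent and uniform on $[-1,1]$. All probabilities refer to (1). The constants $R$ and $L$ can be chosen independently of $\xi$. With rapidly decreasing amplitudes, the perturbation is $C^\infty$ and as small as desired in any $C^q$ norm.

## 2. Dictionaries of Action Sequences

### 2.1. Basis Functions

A *word* $u=(u_0,u_1,\dots)$ is a sequence of actions, and a *plan* is an infinite word. From a state $s$, a word generates the trajectory $s_0=s$, $s_{t+1}=\varphi_{u_t}(s_t)$. If $u$ has finite length $|u|$, we put $\varphi_u(s)=s_{|u|}$. Our basis functions are the returns

$$w_u(s)=\sum_{t<|u|}\gamma^t r(s_t,u_t).$$

By max-plus linearity, $V_k:=T^k0=\max_{|u|=k}w_u$, and $\|V_k-V^*\|_\infty\le B\gamma^k$. We use two measures of sparsity:

- $n_k$ is the number of words of length $k$ for which $w_u(s)=V_k(s)$ at some state $s$. This is the size of the dictionary after $k$ iterations when the functions that are nowhere maximal are pruned.
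- $N(\varepsilon)$ is the smallest size of a set $\mathcal U$ of plans with $\|V^*-\max_{u\in\mathcal U}w_u\|_\infty\le\varepsilon$.

Let $k(\varepsilon)$ be the least $k\ge1$ with $2B\gamma^k\le\varepsilon$. Extending words arbitrarily into plans gives

$$N(\varepsilon)\le n_{k(\varepsilon)},\qquad k(\varepsilon)=\frac{\log(1/\varepsilon)}{\log(1/\gamma)}+O(1).\tag{2}$$

### 2.2. Gaps and Ties

The *gap* of an action is $g(s,a)=V^*(s)-r(s,a)-\gamma V^*(\varphi_a(s))\ge0$. For a word of length $k$, telescoping gives

$$V^*(s)-w_u(s)=\sum_{t<k}\gamma^tg(s_t,u_t)+\gamma^kV^*(s_k).\tag{3}$$

For a plan the last term is absent.

Fix $\beta\in(0,1]$ with $\gamma\Lambda^\beta<1$, and put $C_0=2L\operatorname{diam}(\mathcal S)^{1-\beta}/(1-\gamma\Lambda^\beta)$. Summing a geometric series shows that every $w_u$ is $\beta$-Hölder with constant $C_0/2$. Both $V^*$ and $V^*-g(\cdot,a)$ are suprema of such functions. Hence

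$$|V^*(s)-V^*(s')|\le C_0\|s-s'\|^\beta,\qquad |g(s,a)-g(s',a)|\le C_0\|s-s'\|^\beta.\tag{4}$$

A word is *$\eta$-admissible* at $s$ if all its gaps $g(s_t,u_t)$ are at most $\eta$. It is *optimal* at $s$ if it is $0$-admissible. A state is an *$\eta$-tie* if two distinct actions have gap at most $\eta$ there, and a *tie* if this holds with $\eta=0$.

Let $\nu_k(X,\eta)$ count the words of length $k$ that are $\eta$-admissible at some point of $X\subset\mathcal S$. It is nondecreasing in $k$, since an admissible word can be extended by an optimal action. The numbers

$$\mu_m=\max_{s\in\mathcal S}\nu_m(\{s\},0)$$

count optimal words from a single state, and satisfy $\mu_{m+m'}\le\mu_m\mu_{m'}$. Finally, let

$$\mathcal C_k(s)=\{u\in\mathcal A^k:\ w_u(s)\ge V^*(s)-3B\gamma^k\}.$$

This set contains every word that attains $V_k(s)$.

**Lemma 1.** *For $\eta>0$, let $\ell(\eta)$ be the least integer $\ell\ge0$ with $4B\gamma^\ell\le\eta$. For every nonempty $X\subset\mathcal S$,*

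$$\Big|\bigcup_{s\in X}\mathcal C_k(s)\Big|\le|\mathcal A|^{\ell(\eta)}\,\nu_k(X,\eta).$$

*In particular, $n_k\le|\mathcal A|^{\ell(\eta)}\nu_k(\mathcal S,\eta)$.*

*Proof.* If $u\in\mathcal C_k(s)$, then (3) gives $g(s_t,u_t)\le4B\gamma^{k-t}$. Deleting the last $\min(k,\ell(\eta))$ letters therefore leaves a word that is $\eta$-admissible at $s$. ∎

### 2.3. Expansion Rate

For a $d\times d$ matrix $J$ with singular values $\varsigma_i$, let $\omega(J)=\prod_i\max(1,\varsigma_i)$. This is the largest of the norms of the exterior powers of $J$, so $\omega(JJ')\le\omega(J)\omega(J')$. Define

$$\omega_m=\sup\{\omega(D\varphi_u(s)):\ s\in\mathcal S,\ |u|=m,\ u\text{ optimal at }s\},\qquad \chi=\lim_{m\to\infty}\frac{\log\omega_m}{m}.$$

The limit exists by submultiplicativity. For every reward,

$$0\le\chi\le\max_{s\in\mathcal S,\,a\in\mathcal A}\log\omega(D\varphi_a(s)).\tag{5}$$

Moreover $\chi=0$ whenever $\max_{s\in\mathcal S,\,|u|=m}\|D\varphi_u(s)\|$ grows subexponentially in $m$.

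## 3. Approximation Algorithms

Both algorithms below are correct for every MDP in our setting. Only their cost depends on the reward being typical. In this section $k=k(\varepsilon)$.

### 3.1. Evaluation at One State

The *pointwise search* is a breadth-first form of optimistic planning [HM08]. It starts from the empty word. At stage $j=1,\dots,k$, it extends each surviving word by each action. It then discards the words whose return from $s$ is more than $2B\gamma^j$ below the best return of that stage. Its output is the best return at stage $k$.

### 3.2. Construction of a Dictionary

We use a coarse clustered MDP, in the spirit of [BB20, Section 3.3], to generate words. The values of these words are computed on the true MDP, so the cells can be much larger than $\varepsilon$.

For $m\ge1$ and $h,\eta>0$, define a graph $G(m,h,\eta)$ with labelled edges. Its vertices are the closed cubes of the grid $h\mathbb Z^d$ that lie within distance $h$ of $\mathcal S$. There is an edge from $Q$ to $Q'$ with label $u\in\mathcal A^m$ if some $x\in\mathcal S$ satisfies

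$$\operatorname{dist}(x,Q)\le h,\qquad u\text{ is }\eta\text{-admissible at }x,\qquad\operatorname{dist}(\varphi_u(x),Q')\le h.$$

Algorithm 1 computes a subgraph that suffices for our purpose. We assume that $R$, $L$ and $\Lambda$ are known, and that a $\delta$-net of $\mathcal S$ can be listed in $O(\delta^{-d})$ operations. Cost means simulations plus exact arithmetic operations.

**Algorithm 1: Dictionary from a coarse clustered MDP**

**Input:** the MDP and $\varepsilon$. **Output:** a set of words $\mathcal U$ and the function $V=\max_{u\in\mathcal U}w_u$.

1. Set $m_*=\lceil\sqrt k\rceil$, $h=\gamma^{m_*}$ and $\hat\eta=C_0h^\beta+2Bh$. List an $h\Lambda^{-m_*}$-net $F\subset\mathcal S$.
2. Define $\hat g(s,a)=V_{m_*+1}(s)-r(s,a)-\gamma V_{m_*}(\varphi_a(s))$, evaluated when needed by enumerating words.
3. For each $m\le m_*$, build a graph $\hat G_m$ as $G(m,h,\hat\eta)$ is defined, but using only points $x\in F$ and using $\hat g$ in place of $g$.
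4. Count the paths with $\lceil k/m\rceil$ edges in each $\hat G_m$ by dynamic programming. Select the $m$ with the fewest paths.
5. For each of these paths, concatenate the labels and put the first $k$ letters in $\mathcal U$.

**Proposition 1.** *(a) The pointwise search returns $V^*(s)$ to within $\varepsilon$, using at most $|\mathcal A|\sum_{j<k}|\mathcal C_j(s)|$ simulations.*

*(b) Algorithm 1 returns $V$ with $\|V-V^*\|_\infty\le\varepsilon$. Let $m\le m_*$, and let $\Pi$ be the number of paths with $\lceil k/m\rceil$ edges in $G(m,h,2\hat\eta)$. Then $|\mathcal U|\le\Pi$, and the cost is at most $e^{O(\sqrt k)}\Pi$.*

*Proof.* By (3), every word of length $j$ has return at most $V^*(s)+B\gamma^j$. An optimal word of length $j$ has return at least $V^*(s)-B\gamma^j$.

(a) It follows that optimal words are never discarded, and hence that all survivors of stage $j$ belong to $\mathcal C_j(s)$. This gives both the accuracy and the cost.

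(b) Cut an optimal trajectory into blocks of length $m$. For a block that starts at $y$, take $x\in F$ within $h\Lambda^{-m_*}$ of $y$. Under the actions of this block, the trajectories from $x$ and $y$ stay within $h$ of each other. We have $|\hat g-g|\le2Bh$, so (4) gives $\hat g\le\hat\eta$ along the trajectory from $x$.

The cubes containing the successive block endpoints therefore form a path in $\hat G_m$. Thus $\mathcal U$ contains every word of length $k$ that is optimal at some state, which proves the accuracy.

The bound on $|\hat g-g|$ also shows that $\hat G_m$ is a subgraph of $G(m,h,2\hat\eta)$. Steps 1–4 cost $e^{O(\sqrt k)}$. Given the path counts, each path can be listed at cost $e^{O(\sqrt k)}$. ∎

## 4. Analysis of Ties

Ties cannot be perturbed away, because they occur wherever the optimal action changes. We show that no trajectory meets many of them. Fix

$$K=\lfloor d/\beta\rfloor+1,\qquad M=|\mathcal A|^{K-1},$$

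and an integer $m_0\ge1$ with $(2H)^{K+1}\gamma^{m_0}\le\frac12$. Define

$$P_m(\delta)=\{s\in\mathcal S:\ \|\varphi_u(s)-s\|\le\delta\text{ for some word with }1\le|u|\le m\}.$$

A state is *periodic* if it belongs to some $P_m(0)$.

We call $\psi(2^j\,\cdot-z)$ a *bump of level $j$*, and put $\rho_j=2\sqrt d\,2^{-j}$. For each $x$, some bump of level $j$ equals $1$ at $x$ and vanishes outside the ball of radius $\rho_j$ around $x$. Below, $C$ denotes deterministic constants that do not depend on the states, on $j$, on $m$ or on $\eta$.

### 4.1. A Tie at a Given State

The first lemma is an isolation argument, in the tradition of [MVV87]. It has to allow for trajectories that return near their starting point.

**Lemma 2.** *Each fixed $x\in\mathcal S$ is a tie with probability zero. If $\sigma_j\ge c2^{-qj}$ for some $c,q>0$ and all $j$, then there is $\alpha>0$ such that*

$$\mathbb P(x\text{ is an }\eta\text{-tie})\le C\eta^\alpha\qquad\text{for all }x\in\mathcal S,\ \eta>0.$$

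*Proof.* Fix a level $j$. Consider the *return distances* $\|\varphi_u(x)-x\|$ for $1\le|u|\le m_0$. Let $\Delta$ be the largest one that does not exceed $\rho_j$, with $\Delta=0$ if there is none. We first prove that, for $\eta\ge0$,

$$\mathbb P(x\text{ is an }\eta\text{-tie})\le C(\eta+\Delta^\beta)/\sigma_j.\tag{6}$$

Fix actions $a\ne b$ and a bump of level $j$ at $x$ as above. Condition on all coefficients except the one attached to this bump and to $a$. Suppose that both actions have gap at most $\eta$ at $x$ for two values $\xi<\xi'$ of this coefficient. Let $V$ and $V'$ be the corresponding value functions, and set $f=V'-V$ and $\delta=\sigma_j(\xi'-\xi)$. Then $0\le f\le H\delta$.

Using the action $a$, and then the action $b$, gives

$$f(x)\ge\delta-\eta,\qquad f(x)\le\eta+\gamma f(\varphi_b(x)).$$

Let $y_1=\varphi_b(x),y_2,\dots$ follow optimal actions for $V'$. If $\|y_t-x\|>\rho_j$, the two rewards agree at $y_t$, so $f(y_t)\le\gamma f(y_{t+1})$. There are two cases.

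- If $\|y_t-x\|>\rho_j$ for all $t\le m_0$, then $f(x)\le\eta+\gamma^{m_0}H\delta\le\eta+\delta/2$. Hence $\delta\le4\eta$.
- Otherwise, the first $y_t$ within $\rho_j$ of $x$ is within $\Delta$ of $x$. By (4), $f(x)\le\eta+\gamma(f(x)+2C_0\Delta^\beta)$. Hence $\delta\le\eta+H(\eta+2C_0\Delta^\beta)$.

So the coefficient lies in a set of diameter at most $C(\eta+\Delta^\beta)/\sigma_j$. Summing over $a$ and $b$ proves (6). For large $j$ we have $\Delta=0$, and taking $\eta=0$ gives the first claim.

For the second claim, note that there are fewer than $J=|\mathcal A|^{m_0+1}$ return distances. Choose an integer $\theta\ge2$ with $\beta\theta\ge q+1$. Given an integer $i\ge1$, the $J$ intervals $(\rho_{\theta j},\rho_j]$ with $j=i,i\theta,\dots,i\theta^{J-1}$ are disjoint. One of them contains no return distance. At that level $\Delta\le\rho_{\theta j}$, so the right side of (6) is at most

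$$C\big(\eta\,2^{qi\theta^J}+2^{-i}\big).$$

Take $\alpha=1/(1+q\theta^J)$ and $i=\lfloor\alpha\log_2(1/\eta)\rfloor$. This proves the claim for small $\eta$. Enlarging $C$ covers the other values. ∎

### 4.2. Several Ties on One Trajectory

Changing the reward near one state changes $V^*$ at every state that can reach it, so ties are not independent. Along a trajectory without short cycles, however, this dependence is almost triangular. A bump at an earlier state has little influence on a later one.

**Lemma 3.** *Let $m\ge m_0$, and let $x_1,\dots,x_K$ be the states of a fixed trajectory at times $0\le t_1<\dots<t_K\le m$. If none of them belongs to $P_{2m}(2\rho_j)$, then*

$$\mathbb P(x_1,\dots,x_K\text{ are all }\eta\text{-ties})\le(C\eta/\sigma_j)^K.$$

*Proof.* Let $O_i$ be the closed ball of radius $\rho_j$ around $x_i$. The hypothesis has two consequences. First, these balls are disjoint. Second, if $i'\le i$, no trajectory from $x_i$ lies in $O_{i'}$ at any of the times $1,\dots,m$. Indeed, $x_{i'}$ would otherwise return to $O_{i'}$ within $2m$ steps.

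For each $i$, fix actions $a_i\ne b_i$ and a bump of level $j$ that equals $1$ at $x_i$ and vanishes outside $O_i$. Condition on all coefficients except the $K$ attached to these bumps and to the respective actions $a_i$. Consider two values of this coefficient vector for which $a_i$ and $b_i$ both have gap at most $\eta$ at $x_i$, for every $i$. Let $\delta_i$ be $\sigma_j$ times the absolute difference of their $i$-th coordinates. Put $D_i=\max_{i'\ge i}\delta_{i'}$ and $D_{K+1}=0$.

Along any trajectory from a successor of $x_i$, the two rewards differ by at most $D_{i+1}$ during the first $m$ steps, and by at most $D_1$ afterwards. The two value functions thus differ by at most $H(D_{i+1}+\gamma^mD_1)$ at each successor of $x_i$.

The quantity

$$r(x_i,a_i)-r(x_i,b_i)+\gamma\big[V^*(\varphi_{a_i}(x_i))-V^*(\varphi_{b_i}(x_i))\big]$$

lies in $[-\eta,\eta]$ for both coefficient vectors. Its reward part changes by exactly $\pm\delta_i$. Therefore $\delta_i\le2\eta+2H(D_{i+1}+\gamma^mD_1)$, and so

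$$D_i\le(2\eta+2H\gamma^mD_1)+2HD_{i+1}.$$

Iterating gives $D_1\le(2H)^K(2\eta+2H\gamma^mD_1)$. By the choice of $m_0$, this implies $D_1\le4(2H)^K\eta$. The coefficient vector is therefore confined to a cube of side $C\eta/\sigma_j$. Summing over the choices of actions completes the proof. ∎

### 4.3. All Trajectories at Once

We use the following observation twice.

> (∗) If no trajectory of length $m$ meets $\eta$-ties at $K$ distinct times, then $\nu_m(\{s\},\eta)\le M$ for every $s$.

Indeed, the $\eta$-admissible words at $s$ then form a tree with at most $K-1$ branching nodes on each branch.

**Proposition 2.** *Suppose that there are countably many periodic states. Almost surely, every trajectory meets ties at no more than $\lfloor d/\beta\rfloor$ times. In particular $\mu_m\le M$ for all $m$, and each state has at most $M$ optimal plans.*

*Proof.* By Lemma 2, almost surely no periodic state is a tie.

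Fix $m\ge m_0$, a word $u$ of length $m$, times $t_1<\dots<t_K\le m$ and a level $j$. Let $x_i(s)$ be the state at time $t_i$ when $u$ is applied from $s$. Let $E$ be the set of $s$ for which no $x_i(s)$ lies in $P_{2m}(2\rho_j)$. This set is deterministic, and it contains a $\delta$-net of itself with $O(\delta^{-d})$ points.

Suppose that all the $x_i(s)$ are ties for some $s\in E$. By (4), there is a net point $s'$ for which all the $x_i(s')$ are $C_0(\Lambda^m\delta)^\beta$-ties. By Lemma 3 this has probability $O(\delta^{K\beta-d})$, for fixed $m$ and $j$. Since $K\beta>d$, letting $\delta\to0$ shows that the event is null.

There are countably many choices of $m$, $u$, $(t_i)$ and $j$. A nonperiodic state lies outside $P_{2m}(2\rho_j)$ for all large $j$. These null events therefore cover every remaining way of meeting $K$ ties. Finally, apply (∗) with $\eta=0$. ∎

## 5. Complexity Analysis

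### 5.1. The General Exponent

The next lemma is deterministic. It separates the number of optimal choices at a point from the expansion of the dynamics, as entropy bounds for piecewise affine maps do [Buz01, KR06a].

**Lemma 4.** *For each $m$ there are $h_0,\eta_0>0$ with the following properties for all $h\le h_0$ and $\eta\le\eta_0$. Every state $s$ satisfies $\nu_m(\{s\},\eta)\le\mu_m$. Every vertex of $G(m,h,\eta)$ has out-degree at most $c_d\,\mu_m\omega_m$, where $c_d=(18\sqrt d)^d$.*

*Proof.* A word of length $m$ that is not optimal at $s$ has a positive gap, and gaps are continuous. Hence each $s\in\mathcal S$ has an open ball $O_s\subset\mathbb R^d$ around it and a number $\eta_s>0$ such that:

- every word of length $m$ that is $\eta_s$-admissible at a point of $O_s\cap\mathcal S$ is optimal at $s$;
- $\|D\varphi_u(y)-D\varphi_u(s)\|\le1$ for all $y\in O_s$ and all $u\in\mathcal A^m$.

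Take a finite subcover of $\mathcal S$, and let $\eta_0$ be the least of its numbers $\eta_s$. This proves the first claim. Choose $h_0$ so that every subset of $\mathcal S$ of diameter at most $3\sqrt d\,h_0$ lies in one ball of the subcover.

For a vertex $Q$, the set $X=\{x\in\mathcal S:\operatorname{dist}(x,Q)\le h\}$ has diameter at most $3\sqrt d\,h$. It lies in some $O_s$ of the subcover. The edges leaving $Q$ therefore carry at most $\mu_m$ labels, all optimal at $s$.

Fix such a label $u$ and a point $x_0\in X$. Let $J=D\varphi_u(s)$, with singular values $\varsigma_i$. For $x\in X$,

$$\|\varphi_u(x)-\varphi_u(x_0)-J(x-x_0)\|\le3\sqrt d\,h.$$

Every target cube for this label is thus contained in the $6\sqrt d\,h$-neighbourhood of one ellipsoid with semi-axes $3\sqrt d\,h\varsigma_i$. That neighbourhood fits in a box with sides $6\sqrt d\,h(\varsigma_i+2)$. Comparing volumes, the number of target cubes is at most $\prod_i6\sqrt d(\varsigma_i+2)\le c_d\,\omega_m$. ∎

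**Theorem 1.** *In the setting of Section 1, suppose that there are countably many periodic states and that the reward is given by (1). Then, almost surely:*

*(i) The dictionary sizes satisfy*

$$\limsup_{k\to\infty}\frac{\log n_k}{k}\le\chi,\qquad\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}\le\frac{\chi}{\log(1/\gamma)}.$$

*(ii) Algorithm 1 reaches uniform accuracy $\varepsilon$ with dictionary size and total cost at most $\varepsilon^{-\chi/\log(1/\gamma)-o(1)}$.*

*(iii) The pointwise search computes $V^*(s)$ to within $\varepsilon$ using $\varepsilon^{-o(1)}$ simulations, uniformly in $s\in\mathcal S$.*

*Proof.* From Proposition 2 we use only that

$$\lim_{m\to\infty}\frac{\log\mu_m}{m}=0.\tag{7}$$

Fix $m$, and put $\chi_m=\frac1m\log(c_d\mu_m\omega_m)$. By (7), $\chi_m\to\chi$ as $m\to\infty$. Let $h_0$ and $\eta_0$ be given by Lemma 4.

(i) Every word of length $jm$ that is $\eta_0$-admissible at some state labels a path of $G(m,h_0,\eta_0)$. Hence

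$$\nu_k(\mathcal S,\eta_0)\le O(h_0^{-d})\,(c_d\mu_m\omega_m)^{\lceil k/m\rceil}.$$

By Lemma 1, $\limsup\frac1k\log n_k\le\chi_m$. Let $m\to\infty$, and then use (2).

(ii) For small $\varepsilon$, the parameters of Algorithm 1 satisfy $m\le m_*$, $h\le h_0$ and $2\hat\eta\le\eta_0$. The graph $G(m,h,2\hat\eta)$ has $e^{O(\sqrt k)}$ vertices. By Lemma 4 and Proposition 1, the size and the cost are at most $\exp(k\chi_m+O(\sqrt k))$. This holds for every fixed $m$, which gives the claim.

(iii) Cutting words into blocks of length $m$ gives $\nu_j(\{s\},\eta_0)\le\mu_m^{\lceil j/m\rceil}$ for every $s$. By Lemma 1 and (7), $\sup_s|\mathcal C_j(s)|=e^{o(j)}$. Apply Proposition 1. ∎

The assumption on periodic states disappears if the dynamics are also allowed to be generic.

**Corollary 1.** *Fix $\mathcal A$, $\gamma$, an integer $q\ge1$, and a compact convex set $\mathcal S$ with nonempty interior. In the space of all $C^q$ dynamics $\varphi_a:\mathcal S\to\mathcal S$ and $C^q$ rewards, conclusions (i)–(iii) hold on a dense $G_\delta$ set.*

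*Proof.* Such maps extend to $C^1$ maps of $\mathbb R^d$, so it suffices to prove that (7) is generic.

The value function depends continuously on the data in the uniform norm, by the contraction property of $T$. Optimality of a word therefore passes to limits of data and states. By compactness of $\mathcal S$, each $\mu_m$ is upper semicontinuous in the data. The same is true of $\lim\frac1m\log\mu_m=\inf\frac1m\log\mu_m$, so its zero set is a $G_\delta$.

For density, shrink each $\varphi_a$ slightly towards an interior point of $\mathcal S$ and approximate it in $C^q$ by a polynomial map. Then add $\delta(s_1^D,\dots,s_d^D)$, where $D\ge2$ exceeds all the degrees and $\delta>0$ is small. The resulting maps still preserve $\mathcal S$. For a word of length $m\ge1$, the $i$-th coordinate of $\varphi_u(s)-s$ is a nonzero multiple of $s_i^{D^m}$ plus terms of lower total degree. The complex solutions of $\varphi_u(s)=s$ thus form a bounded algebraic set, which is finite. Proposition 2 now applies, with a perturbation (1) that is arbitrarily small in $C^q$. ∎

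### 5.2. Explicit Rates

Rates require a quantitative form of the assumption on periodic states. Let $\Gamma$ be a nondecreasing function with $\Gamma(m)\ge m$. We say that the dynamics have *complexity $\Gamma$* if, for every $m\ge1$:

- the words of length at most $m$ induce at most $\Gamma(m)$ distinct maps on $\mathcal S$, and each is $\Gamma(m)$-Lipschitz;
- for $0<\delta\le1/\Gamma(m)$, the set $P_m(\delta)$ can be covered by at most $\Gamma(m)$ balls of radius $\Gamma(m)\delta$.

*Chains of integrators* give an example with polynomial $\Gamma$. View the torus $(\mathbb R/\mathbb Z)^p$ as a product of circles in $\mathbb R^{2p}$. Let $\varphi_a(x)=Ux+b_a$, where $U$ is an upper triangular integer matrix with unit diagonal. A word of length $m$ induces the map $U^mx+\sum_aM_ab_a$, where the integer matrices $U^m$ and $M_a$ have entries of size $m^{O(1)}$. This gives the first condition. The last coordinate is shifted by a nontrivial integer combination of the last coordinates of the $b_a$. If these form a Diophantine vector, which is true almost everywhere, then $P_m(\delta)$ is empty for all $\delta$ below an inverse polynomial in $m$.

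*Unitary gates* give an example with exponential $\Gamma$. This is the state space of the max-plus computations in [SGJM10]. Let $\mathcal S=SU(n)$ and $\varphi_a(s)=U_as$, where the $U_a$ have algebraic entries and no nonempty product of them is the identity. These maps are isometries, and Liouville's inequality gives $\|\varphi_u(s)-s\|\ge e^{-O(|u|)}$.

**Theorem 2.** *Suppose that the dynamics have complexity $\Gamma$, and that the reward is given by (1) with $\sigma_j\ge c2^{-qj}$ for some $c,q>0$. Then, almost surely:*

*(a) If $\Gamma$ is polynomial, then $n_k=k^{O(1)}$. Both $N(\varepsilon)$ and the number of simulations of the pointwise search are $(\log(1/\varepsilon))^{O(1)}$.*

*(b) If $\Gamma(m)=e^{O(m)}$, the pointwise search uses $\exp O(\sqrt{\log(1/\varepsilon)})$ simulations. If moreover each $\varphi_a$ is $1$-Lipschitz on $\mathcal S$, then $n_k=e^{O(\sqrt k)}$ and $N(\varepsilon)=\exp O(\sqrt{\log(1/\varepsilon)})$.*

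*The bounds for the pointwise search are uniform in the state. The implied constants may depend on $d$ and on the other data.*

*Proof.* Write $\Gamma$ for $\Gamma(2m)$, and put $\eta_m=\Gamma^{-p}$ for a constant $p$ chosen below. We first show that, almost surely, for all large $m$ no trajectory of length $m$ meets $\eta_m$-ties at $K$ distinct times.

Let $\alpha$ be given by Lemma 2, and set $p_1=1+3/(\alpha\beta)$. Choose $j$ with $\frac12\Gamma^{-p_1}<2\rho_j\le\Gamma^{-p_1}$. Then $1/\sigma_j\le C\Gamma^{qp_1}$.

*Ties near short cycles.* The set $P_{2m}(2\rho_j)$ lies within $2\Gamma^{1-p_1}$ of a deterministic set of at most $\Gamma$ states. By (4) and Lemma 2, it contains an $\eta_m$-tie with probability at most

$$C\,\Gamma\big(\eta_m+\Gamma^{-(p_1-1)\beta}\big)^\alpha.$$

This is at most $C\Gamma^{-2}$ if $p\ge3/\alpha$.

*Other ties.* The maps $s\mapsto(x_1(s),\dots,x_K(s))$ in the proof of Proposition 2 now number at most $\Gamma^K$. For each of them, take a net of the corresponding set $E$ with mesh $\eta_m^{1/\beta}/\Gamma$. If all the $x_i(s)$ are $\eta_m$-ties for some $s\in E$, then for some net point they are all $(1+C_0)\eta_m$-ties. By Lemma 3, the total probability is at most

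$$C\,\Gamma^K\cdot\Gamma^d\eta_m^{-d/\beta}\cdot(\eta_m\Gamma^{qp_1})^K.$$

Since $K>d/\beta$, this is at most $C\Gamma^{-2}$ for a large enough constant $p$.

We have $\Gamma(2m)\ge2m$, so the Borel–Cantelli lemma proves the claim.

Now define $\delta_m$ by $C_0(\Gamma\delta_m)^\beta=\eta_m/2$, enlarging $C_0$ if necessary to make it positive. Let $X\subset\mathcal S$ have diameter at most $\delta_m$. A word of length $m$ that is $\eta_m/2$-admissible at one point of $X$ is $\eta_m$-admissible at every point of $X$. By (∗), for all large $m$,

$$\nu_m(X,\eta_m/2)\le M.\tag{8}$$

The space $\mathcal S$ is covered by $\Gamma(2m)^{O(1)}$ such sets $X$. Also $|\mathcal A|^{\ell(\eta_m/2)}=\Gamma(2m)^{O(1)}$.

For (a), take $m=k$. Lemma 1 and (8) give $|\bigcup_s\mathcal C_k(s)|\le\Gamma(2k)^{O(1)}=k^{O(1)}$.

For (b), take $m=\lceil\sqrt k\rceil$. Applying (8) to single states, block by block, gives

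$$\sup_s|\mathcal C_k(s)|\le\Gamma(2m)^{O(1)}M^{\lceil k/m\rceil}=e^{O(\sqrt k)}.$$

If the maps are $1$-Lipschitz, every image $\varphi_u(X)$ again has diameter at most $\delta_m$. The block argument then applies to each set $X$ of the cover, and gives the same bound for $n_k$.

In both cases, (2) and Proposition 1 give the bounds in terms of $\varepsilon$. ∎

## 6. Comparison with Earlier Work

### 6.1. Max-Plus Methods

The partitions of [Bac19, BB20] give the exponent $d$ when $V^*$ is Lipschitz. Quadratic basis functions with a fixed Hessian give the exponent $d/2$ for semiconvex functions. Gaubert, McEneaney and Qu [GMQ11] showed that this is optimal for that dictionary on nondegenerate $C^2$ functions. Enumerating words without pruning, as in [McE07], gives the exponent $\log|\mathcal A|/\log(1/\gamma)$.

To compare, suppose that each Jacobian $D\varphi_a(s)$ has norm at most $\Lambda$ and at most $d_+$ singular values above $1$. Under the usual condition $\gamma\Lambda<1$ for Lipschitz regularity, (5) and Theorem 1 give an exponent at most $d_+$. Under the usual condition $\gamma\Lambda^2<1$ for semiconvexity, they give at most $d_+/2$. Neutral and contracting directions contribute nothing. This does not contradict [GMQ11], because our basis functions depend on the MDP.

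Akian, Gaubert and Liu [AGL23] obtain a cost $O(C^d/\varepsilon)$ for continuous-time problems by refining around optimal trajectories, under strong concavity assumptions. The low-rank method of [AGLQ26] also works along trajectories. Our approximation is uniform on $\mathcal S$ and needs no concavity, but it needs finitely many actions and a typical reward.

The complexity of optimistic planning depends on a branching factor $\kappa\in[1,|\mathcal A|]$, the growth rate of the number of near-optimal words [HM08]. The proof of Theorem 1(iii) shows that this growth rate is almost surely $1$, at all states simultaneously.

### 6.2. Time-Discretized Control Problems

Let $\varphi_a=\mathrm{id}+\tau f_a$ and $\gamma=e^{-\lambda\tau}$, and suppose that this MDP satisfies the hypotheses of Theorem 1. Let $e_i(s,a)$ be the eigenvalues of the symmetric part of $Df_a(s)$. The singular values of $D\varphi_a(s)$ are $1+\tau e_i(s,a)+O(\tau^2)$. By (5),

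$$\frac{\chi}{\log(1/\gamma)}\le\frac1\lambda\max_{s,a}\sum_i\max(e_i(s,a),0)+O(\tau).$$

This stays bounded as $\tau\to0$, whereas the exponent without pruning is $\log|\mathcal A|/(\lambda\tau)$. We do not claim that the $o(1)$ terms of Theorem 1 are uniform in $\tau$.

### 6.3. Genericity and Entropy

Bernard and Contreras [BC08] showed that a generic perturbation bounds the number of minimizing measures throughout a finite-dimensional family of Lagrangians. Proposition 2 follows the same principle, with the initial state as the parameter. Smoothed analysis of value iteration on finite graphs appears in [LS26].

Typical periodicity is known in ergodic optimization over expanding maps [Con16, GSZ25] and for families of piecewise contractions [GP24]. Lopes and Oliveira [LO14] obtain finite max-plus representations for a discounted problem on the circle, under a twist condition and a combinatorial condition. In our terms, these works concern contracting dynamics, given by the inverse branches in the case of expanding maps.

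The entropy bounds of [Buz01, KR06a] concern maps with a given polyhedral partition. Here the partition is determined by $V^*$, which can be irregular even for switched linear systems [Ber25]. Section 4 supplies the bound on multiplicity without any regularity of this partition. Counting open-loop controls is also the idea behind invariance entropy [CK09], where the goal is to remain in a set.

## 7. Examples

### 7.1. The Exponent Is Attained

Let $\mathbb T=\mathbb R/\mathbb Z$ and $\mathcal S=\mathbb T^p\times\mathbb T^{p'}$, embedded as a product of unit circles. Take $\mathcal A=(\frac1{16}\mathbb Z/\mathbb Z)^p$ and

$$\varphi_a(x,y)=(2x,\ y+b_a),\qquad r_0(x,y,a)=\sum_{i\le p}\cos2\pi(x_i-a_i).$$

Choose the $b_a$ so that no nonempty sum of them, with repetitions, vanishes in $\mathbb T^{p'}$. There are then no periodic states. Extending the maps near $\mathcal S$ through the nearest-point projection gives $\chi=p\log2$.

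**Proposition 3.** *For every reward with $\|r-r_0\|_\infty\le1/(16H)$, we have $N(\gamma^k/8)\ge2^{pk}$. Hence, for small amplitudes in (1), almost surely*

$$\lim_{\varepsilon\to0}\frac{\log N(\varepsilon)}{\log(1/\varepsilon)}=\frac{\chi}{\log(1/\gamma)},$$

*whatever the value of $p'$.*

*Proof.* For the reward $r_0$, the value depends only on $x$, so the gap of $a$ is $\max_br_0(s,b)-r_0(s,a)$. If $\operatorname{dist}(x_i,a_i)\ge\frac18$ for some $i$, this gap is at least $\cos\frac\pi{16}-\cos\frac\pi4>\frac14$. Replacing $r_0$ by $r$ changes gaps by at most $2H\|r-r_0\|_\infty\le\frac18$.

By (3), a plan that is within $\gamma^k/8$ of optimal at $(x,y)$ has its first $k$ gaps at most $\frac18$. Its action at each time $t<k$ is therefore at distance less than $\frac18$ from $2^tx$, in every coordinate.

If the same plan also serves $(x',y')$, then $\operatorname{dist}(2^tx_i,2^tx_i')<\frac14$ for all $t<k$. Such distances double at each step, so $\operatorname{dist}(x_i,x'_i)<2^{-k-1}$. The points of $(2^{-k}\mathbb Z/\mathbb Z)^p$ thus need distinct plans. Theorem 1 gives the matching upper bound. ∎

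### 7.2. Exceptional Rewards

The last two examples use maps that contract distances while expanding angles, a mechanism due to Kruglikov and Rypdal [KR06b].

**Proposition 4.** *For each $d\ge2$ there is an MDP with linear dynamics, linear rewards, a single periodic state and $\chi=0$, for which $N(\varepsilon)\ge c\,\varepsilon^{-(d-1)/2}$ with $c>0$.*

*Proof.* Take $\mathcal S=[-1,1]^{d-1}\times[0,1]$, $\mathcal A=\{\pm1\}^{d-1}$, $\gamma=\frac34$ and

$$\varphi_a(x,y)=\Big(\frac{2x-ay}3,\ \frac y3\Big),\qquad r(x,y,a)=a\cdot x-\frac{d-1}4\,y.$$

The maps contract the norm $\max(\|x\|_\infty,2|y|)$ by the factor $\frac56$. Hence $\chi=0$, and the origin is the only periodic state.

Induction on the length of $u$ gives

$$w_u(x,y)=2v_u\cdot x-\|v_u\|^2y,\qquad v_u=\sum_t2^{-t-1}u_t.$$

As $u$ ranges over plans, $v_u$ fills $[-1,1]^{d-1}$. Thus $V^*(x,1)=\|x\|^2$, and $V^*(x,1)-w_u(x,1)=\|x-v_u\|^2$. A set of plans with accuracy $\varepsilon$ therefore yields a cover of the cube by balls of radius $\sqrt\varepsilon$. ∎

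### 7.3. A Curve of Periodic States

Take $\mathcal S=[-1,1]\times[0,1]\times[-1,1]$, $\mathcal A=\{\pm1\}$, $\gamma=\frac12$ and

$$\varphi_a(x,y,z)=\Big(\frac{6x-3ay}{16},\ \frac y4,\ z\Big),\qquad r_0(x,y,z,a)=a(x+z).$$

The maps preserve $z$ and are $\frac12$-Lipschitz in $(x,y)$, so $\chi=0$. Every point of the $z$-axis is fixed.

**Proposition 5.** *If each $(r-r_0)(\cdot,a)$ has uniform norm and Lipschitz constant at most $1/100$, then $N(8^{-k}/20)\ge(3/2)^k$ for all $k$. Theorem 1(i) therefore fails on an open set of rewards for these dynamics.*

*Proof.* By the intermediate value theorem, the two actions have equal rewards at some point $(0,0,z_0)$. We work in the invariant slice $z=z_0$, on which $V^*$ has Lipschitz constant at most $1.01\cdot\frac43$.

Let $y>0$ and $\zeta=x/y\in[-1,1]$. The two successors of $(x,y,z_0)$ are at distance $3y/8$. If $a\zeta<-\frac16$, comparing $a$ with $-a$ gives

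$$g(x,y,z_0,a)\ge\frac y3-\frac{2\sqrt2}{100}\,y-\frac12\cdot1.01\cdot\frac43\cdot\frac{3y}8>\frac y{20}.$$

Consider a plan $u$ that is within $8^{-k}/20$ of optimal at $(x,1,z_0)$. By (3), its gap at each time $t<k$ is at most $4^{-t}/20=y_t/20$. The ratios $\zeta_t=x_t/y_t$ satisfy $\zeta_{t+1}=\frac32\zeta_t-\frac34u_t$. If $|\zeta_t|\le1$, the bound above forces $u_t\zeta_t\ge-\frac16$, and hence $|\zeta_{t+1}|\le1$.

By induction $|\zeta_k|\le1$. For a fixed plan, $\zeta_k$ is affine in $x$ with slope $(3/2)^k$. Each plan therefore serves only values of $x$ in an interval of length $2(2/3)^k$, and these intervals must cover $[-1,1]$. ∎

## 8. Conclusion

For deterministic MDPs with finitely many actions, $C^1$ dynamics and countably many periodic states, a typical reward has a max-plus approximation exponent at most $\chi/\log(1/\gamma)$. Sparse representations thus exist whenever the optimal trajectories expand slowly or in few directions, and a coarse clustered MDP suffices to find them.

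The results concern the dependence on $\varepsilon$. Our constants are exponential in the dimension or worse, and the lower bounds apply to dictionaries of plans. The perturbation (1) is infinite-dimensional, so we do not prove the same bounds within a fixed parametric class of rewards. That question remains open here, as does the extension to stochastic dynamics.
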